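\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Pg}{P_{\mathrm{guess}}}

\title{Guessing Probability Estimation beyond Two States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to estimate the optimal probability of discriminating an unknown ensemble of $d$-dimensional quantum states. For additive error $\varepsilon$ and $d$ sufficiently large in terms of $\varepsilon$, the answer is
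\[
\exp\bigl(\varepsilon^{-\Theta(1)}\bigr)\cdot\frac{d^2}{\log^4 d}.
\]
The upper bound is independent of the number of states, and the lower bound holds for three equiprobable states. For two states, the optimal dependence on $\varepsilon$ is polynomial, by Chen, Gao, and Wang (2026). Our estimator also gives the rate $d^2/\log^4d$ for the conditional min-entropy of a fixed-size system, and for the accessible information and all Bayes risks of a fixed number of states.
\end{abstract}

\tableofcontents

\section{Introduction}

An ensemble consists of a distribution $p$ on a finite label set and a $d$-dimensional density operator $\rho_x$ for each label $x$. Its guessing probability is
\[
\Pg=\max\Bigl\{\sum_xp_x\tr(M_x\rho_x):M_x\succeq0,\ \sum_xM_x=I\Bigr\}.
\]
This is the central quantity of quantum detection theory \cite{YKL75,Hel76}. Its negative logarithm is the conditional min-entropy \cite{KRS09}, which governs the amount of secret key that can be extracted from the label \cite{Ren05}.

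For two equiprobable states, $\Pg$ is an affine function of their trace distance. Chen, Gao, and Wang \cite{CGW26} showed that it can then be estimated with fewer samples than tomography needs. Their estimator rests on the formula $\frac12\tr|\rho_1-\rho_2|$ and on polynomial approximation of the absolute value. From three states on, $\Pg$ is the value of a semidefinite program for which no general closed form is known. We ask:
\[
\textit{Can we learn how distinguishable three or more states are without learning the states?}
\]

\paragraph{Upper bounds.}
Tomography \cite{OW16} gives an estimator with $O(d^2/\varepsilon^2)$ samples for any fixed number of states. Subquadratic bounds were found for the spectrum of one state in \cite{PSTW26,BST26}. For the trace distance, \cite{CGW26} achieves
\begin{equation}\label{eq:binary}
O\Bigl(\frac{d^2}{\varepsilon^2\log^2d\,\max\{1,\varepsilon^2\log^2d\}}\Bigr).
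\end{equation}
In oracle models, binary decision values are treated in \cite{Pat26}, and a quantum solver for the general discrimination program appears in \cite{vAG19}. We know of no earlier estimator with $o(d^2)$ samples for three unknown states, even at constant accuracy.

\paragraph{Lower bounds.}
Nearly quadratic lower bounds for spectral properties were proved in \cite{FOW26,Wan26}, and \cite{Wan26} shows that \eqref{eq:binary} is tight. These arguments concern the eigenvalues of a single unknown state. They leave open whether three states are any harder than two.

\subsection{Main results}

A labelled sample consists of a label $x\sim p$ and one copy of $\rho_x$. Both $p$ and the states are unknown. Estimators must succeed with probability at least $2/3$, and $c,C$ denote positive universal constants.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $0<\varepsilon\le1/2$. The guessing probability of an ensemble of any finite number of $d$-dimensional states can be estimated to within additive error $\varepsilon$ from
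\[
\exp(\varepsilon^{-C})\cdot\frac{d^2}{\log^4d}
\]
labelled samples.
\end{theorem}

The dependence on $d$ is optimal, and the exponential factor cannot be avoided.

\begin{theorem}\label{thm:lower}
There are universal constants $d_0,\varepsilon_0>0$ such that, for $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, estimating the guessing probability of three equiprobable $d$-dimensional states to within additive error $\varepsilon$ requires
\[
\Omega\Bigl(d^2\min\Bigl\{\frac{\exp(\varepsilon^{-c})}{\log^4d},\ \frac1{(\log\log d)^C}\Bigr\}\Bigr)
\]
samples of each state.
\end{theorem}

Thus the sample complexity is $\exp(\varepsilon^{-\Theta(1)})d^2/\log^4d$ when $\varepsilon$ is small and $\log\log d\ge1/\varepsilon$. We do not match the exponents $c$ and $C$, and we make no claim about running time.

Theorem~\ref{thm:upper} is derived from a result in which the label may be quantum. For a state $\rho_{AB}$, recall that $2^{-H_{\min}(A|B)}=\min\{\tr Y:I_A\otimes Y\succeq\rho_{AB}\}$.

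\begin{theorem}\label{thm:hmin}
Let $k,d\ge2$ and $0<\varepsilon\le1/2$. For an unknown state $\rho_{AB}$ on $\mathbb C^k\otimes\mathbb C^d$, both $2^{-H_{\min}(A|B)}$ and $H_{\min}(A|B)$ can be estimated to within additive error $\varepsilon$ from $\exp((k/\varepsilon)^C)\,d^2/\log^4d$ samples.
\end{theorem}

At the same rate, one can learn everything that can be extracted from $B$ into a register of bounded size. Let $\mathcal R_q(\rho)$ be the set of states $(\mathrm{id}_A\otimes\mathcal N)(\rho)$, where $\mathcal N$ ranges over the channels from $B$ to $\mathbb C^q$.

\begin{corollary}\label{cor:all}
Fix $k,q\ge2$ and $\varepsilon>0$. From $O_{k,q,\varepsilon}(d^2/\log^4d)$ samples of a state $\rho$ on $\mathbb C^k\otimes\mathbb C^d$, one can compute a state $\widehat\rho$ such that $\mathcal R_q(\widehat\rho)$ and $\mathcal R_q(\rho)$ are within Hausdorff distance $\varepsilon$ in trace norm.

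For an ensemble of $k$ states, $O_{k,\varepsilon}(d^2/\log^4d)$ labelled samples suffice to estimate, simultaneously and to within $\varepsilon$, the accessible information and the Bayes risk of every decision problem with losses in $[0,1]$.
\end{corollary}

\begin{remark}[Comparison with trace distance estimation \cite{CGW26}]
For fixed small $\varepsilon$ and growing $d$, the factor in front of $d^2/\log^4d$ is $\Theta(\varepsilon^{-4})$ for two states. It is $\exp(\varepsilon^{-\Theta(1)})$ for three states and for every larger number. At accuracy $\varepsilon=(\log\log d)^{-C}$ with $C$ large, two states need only $d^2/\log^{4-o(1)}d$ samples, while three need at least $d^2/(\log\log d)^{O(1)}$.
\end{remark}

Table~\ref{tab:main} collects these bounds.

\begin{table}[ht]
\centering
\caption{Sample complexity of estimating $\Pg$ for small $\varepsilon$ and $\log\log d\ge1/\varepsilon$.}\label{tab:main}
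\begin{tabular}{cccc}
\toprule
Complexity Type&Number of States&Sample Complexity&References\\
\midrule
Upper Bounds&fixed&$O(d^2/\varepsilon^2)$&Implied by \cite{OW16}\\
&$2$&$O(\varepsilon^{-4}d^2/\log^4d)$&\cite{CGW26}\\
&arbitrary&$\exp(\varepsilon^{-C})\,d^2/\log^4d$&This Work\\
\midrule
Lower Bounds&$2$&$\Omega(\varepsilon^{-4}d^2/\log^4d)$&\cite{Wan26}\\
&$3$&$\Omega(\exp(\varepsilon^{-c})\,d^2/\log^4d)$&This Work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique overview}

\paragraph{Approximating a semidefinite program.}
As in \cite{CGW26}, we approximate the target by a trace polynomial and measure an unbiased observable. We also take from that paper the Chebyshev filters, the preliminary tomography step, and the passage from Taylor coefficients to variance. The new task is to find the polynomial.

Let $S$ be the marginal on $B$. We show that the value of the program is almost additive over wide spectral bands of $S$. On each band, we conjugate by $S^{-1/4}$, a scaling familiar from privacy amplification \cite{Ren05}. The primal and dual optima then have bounded Hilbert--Schmidt norm. Hence $\mathrm{poly}(k/\varepsilon)$ steps of projected gradient ascent suffice, whatever the condition number of $S$. Replacing each projection by a polynomial gives the approximation.

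\paragraph{Reducing the number of labels.}
We prove that hashing the labels randomly to $k$ values raises $\Pg$ by at most $7k^{-1/4}$ in expectation. So $k=O(\varepsilon^{-4})$ is always enough.

\paragraph{Exponential degree.}
A sparse linear program can carry out a fast Walsh--Hadamard transform. The $\ell_1$ norm of this transform on Maiorana--McFarland functions \cite{McF73} solves the collision problem, whose approximate degree \cite{AS04,Kut05} is exponential in the depth of the transform. We encode the linear program as a discrimination problem with a constant number of labels. We then reduce to three labels, by letting two labels enforce one linear constraint at each of several separated scales.

\paragraph{Noncommutative moment matching.}
Duality gives two triples with different guessing probabilities whose words of length $O(\log d)$ have equal traces. We embed many copies of either triple along random directions. This follows the moment-matching method \cite{VV11,WY16} and its quantum version for spectra \cite{Wan26}. To compare noncommuting blocks of polynomially large dimension, we represent Poissonized experiments by entire functions. For Gaussian embeddings these functions are, up to truncation, inverse determinants, and their ratio is close to one.

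\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:estimator} and~\ref{sec:variance} describe and analyze the estimator. Section~\ref{sec:lower} builds the hard instances, and Section~\ref{sec:proofs} proves the main results. The appendices contain the construction of the polynomial and the proof of the hashing lemma.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and tomography}

We write $\|\cdot\|_p$ for Schatten norms and use natural logarithms, except in $H_{\min}$. The constants $c,C$ may change from line to line. Inverses are taken on the support.

Let $A=\mathbb C^k$ and $B=\mathbb C^d$. A matrix on $B$ acts on $A\otimes B$ by tensoring with the identity. The $d\times d$ blocks of a matrix $X$ on $A\otimes B$ are written $X_{bc}$. For Hermitian $X$, define
\begin{equation}\label{eq:G}
G(X)=\max\{\tr(MX):M\succeq0,\ \tr_AM=I\}=\min\{\tr Y:I\otimes Y\succeq X\}.
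\end{equation}
Both programs are strictly feasible, so the optima agree and are attained. Optimal solutions satisfy $(I\otimes Y)M=XM$, and hence
\begin{equation}\label{eq:slack}
Y=\tr_A(XM).
\end{equation}
We identify a tuple $(X_1,\dots,X_k)$ with the block-diagonal matrix $\bigoplus_xX_x$. The maximum in \eqref{eq:G} is then over measurements, and $\Pg=G((p_x\rho_x)_x)$.

\begin{proposition}[Order and norm bounds]\label{prop:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $X\succeq0$ and $S=\tr_AX$, then $X=S^{1/2}JS^{1/2}$ with $0\preceq J\preceq kI$ and $\|J_{bc}\|_\infty\le1$. Consequently $\|X_{bc}\|_p\le\|S\|_p$ and $\tr X/k\le G(X)\le k\tr X$.
\item[(b)] $G$ is positively homogeneous, subadditive, and additive over direct sums on $B$. Moreover, $G(X+I\otimes Y)=G(X)+\tr Y$ and $|G(X)-G(X')|\le k\|X-X'\|_1$.
\item[(c)] If $X\succeq0$ and the $K_j$ are linear maps with domain $B$, then
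\[
\sum_jG(K_jXK_j^\dagger)\le\Bigl\|\sum_jK_j^\dagger K_j\Bigr\|_\infty G(X).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Averaging $X$ over the $k^2$ Weyl unitaries on $A$ gives $I\otimes S/k$, so $X\preceq kI\otimes S$. Take $J=S^{-1/2}XS^{-1/2}$. Since $J\succeq0$ and $\tr_AJ\preceq I$, its blocks are contractions. H\"older's inequality and the feasible points $M=I/k$ and $Y=kS$ complete (a). Part (b) follows from \eqref{eq:G}, because every feasible $M$ satisfies $M\preceq kI$ by (a). For (c), an optimal $Y$ is positive semidefinite, and $K_jYK_j^\dagger$ is feasible for $K_jXK_j^\dagger$.
\end{proof}

\begin{lemma}[{\cite[Theorem 1.2]{OW16}}]\label{lem:tom}
From $m$ samples of a $d$-dimensional state $\omega$, one can compute a state $\widehat\omega$ with $\E\|\widehat\omega-\omega\|_2^2\le Cd/m$.
\end{lemma}

\subsection{Label hashing}

\begin{lemma}[Label hashing]\label{lem:hash}
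Let $(X_x)_x$ be finitely many positive semidefinite matrices of total trace one. Let $g$ be a uniformly random map from the labels to $\{1,\dots,k\}$, and put $X^g_a=\sum_{g(x)=a}X_x$. Then $G(X^g)\ge G(X)$ for every $g$, and
\[
\E G(X^g)\le G(X)+7k^{-1/4}.
\]
\end{lemma}

Appendix~\ref{app:hash} contains the proof.

\subsection{The multiscale polynomial}

A \emph{trace polynomial} is a linear combination of traces of words in the blocks $X_{bc}$. The order-$a$ Taylor coefficient of $f$ at $X$ is the coefficient of $t^a$ in $f(X+tE)$. Following \cite{CGW26}, we say that a matrix-valued function of $E$ has an \emph{$M$-bounded representation} if it is a finite sum
\[
\sum_\alpha z_\alpha A_{\alpha,0}E_{\alpha,1}A_{\alpha,1}\cdots E_{\alpha,a}A_{\alpha,a},
\qquad\sum_\alpha|z_\alpha|\prod_i\|A_{\alpha,i}\|_\infty\le M.
\]
Here each $E_{\alpha,i}$ is a block of $E$, and the scalars $z_\alpha$ and matrices $A_{\alpha,i}$ do not depend on $E$. We use the same term for the trace of such a sum. The bounds add under sums and multiply under products.

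\begin{proposition}[Multiscale polynomial bounds]\label{prop:multi}
Let $k\ge2$, $0<\varepsilon\le1/2$, and $\Lambda=\exp((k/\varepsilon)^C)$ with $C$ sufficiently large. For every integer $r\ge1$, there is a trace polynomial $F_r$ of degree at most $\Lambda\sqrt r$, real on Hermitian inputs, with the following property. If $X\succeq0$, $\tr X\le1$, and $\rank(\tr_AX)\le r$, then
\[
|F_r(X)-G(X)|\le\varepsilon/8,
\]
and for $a\ge1$ the order-$a$ Taylor coefficient of $F_r$ at $X$ has an $M_a$-bounded representation, where
\begin{equation}\label{eq:Ma}
M_a=\frac{e^\Lambda\log(2r)}r\cdot\frac{(\Lambda r)^a}{(2a)!}.
\end{equation}
\end{proposition}

We construct $F_r$ in Appendix~\ref{app:multi}.

\subsection{Polynomial observables}

The degree-$j$ homogeneous part of a polynomial $f$ in the entries of $X$ equals $\tr(h_jX^{\otimes j})$ for a unique permutation-invariant operator $h_j$, called its kernel. If $f$ is real on Hermitian inputs, then $h_j$ is Hermitian. Averaging $h_j$ over the $j$-subsets of $n$ samples and summing over $j$ gives a quantum $U$-statistic \cite{GB10}. Let $\widehat f_n$ be the outcome of measuring it on $\rho^{\otimes n}$.

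\begin{lemma}[{\cite{GB10}; \cite[Lemma 4.1]{CGW26}}]\label{lem:ustat}
For $n\ge\deg f$, we have $\E\widehat f_n=f(\rho)$ and
\[
\Var\widehat f_n\le\sum_{a=1}^{\deg f}\binom na^{-1}\tr(\rho^{\otimes a}B_a^\dagger B_a),
\]
where $B_a$ is the kernel of the order-$a$ Taylor coefficient of $f$ at $\rho$.
\end{lemma}

\section{The estimator}\label{sec:estimator}

Algorithm~\ref{alg:main} estimates $G(\rho)=2^{-H_{\min}(A|B)}$. Here $S=\tr_A\rho$, the number $\Lambda$ is from Proposition~\ref{prop:multi}, and $C_0$ is a sufficiently large universal constant.

\begin{algorithm}[ht]
\caption{$\mathsf{EstimateValue}(k,d,\varepsilon;\rho)$}\label{alg:main}
\begin{algorithmic}[1]
\If{$\log d<C_0\Lambda$}
\State Compute $\widehat\rho$ by tomography on $\lceil C_0k^4d^2/\varepsilon^2\rceil$ samples, and \Return $G(\widehat\rho)$.
\EndIf
\State Compute $\widehat S$ by tomography on $\lceil C_0d^{3/2}\rceil$ samples of $S$.
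\State Set $h_0=\lceil2^{11}k^4/\varepsilon^2\rceil$ and $\theta_i=h_0^{-i}/(2\log d)$ for $0\le i\le h_0$.
\State Choose $i<h_0$ such that the eigenvalues of $\widehat S$ in $[\theta_{i+1},\theta_i)$ sum to at most $1/h_0$.
\State Set $Q=\mathbf1_{[0,\theta_i)}(\widehat S)$, $P=I-Q$, and $n=\lceil C_0\Lambda^2d^2/\log^4d\rceil$.
\State Define $f(X)=F_d(QXQ)$ and $g(X)=F_{\lceil\sqrt d\rceil}(PXP)$.
\State \Return $\widehat f_n+\widehat g_n$, measured on two fresh batches of $n$ samples.
\end{algorithmic}
\end{algorithm}

In this section and the next, assume $\log d\ge C_0\Lambda$. Then $\theta_{h_0}\ge d^{-1/4}$, so $\rank P\le1/\theta_i\le d^{1/4}$. Call $\widehat S$ \emph{accurate} if $\|\widehat S-S\|_\infty\le d^{-1/4}$. By Lemma~\ref{lem:tom} and Markov's inequality, this has probability at least $19/20$. It implies $\|QSQ\|_\infty\le2\theta_0=1/\log d$.

\begin{proposition}[Bias bound]\label{prop:bias}
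If $\widehat S$ is accurate, then $|f(\rho)+g(\rho)-G(\rho)|\le3\varepsilon/8$.
\end{proposition}

\begin{proof}
Split $Q=Q'+Q''$ according to the spectral intervals $[\theta_{i+1},\theta_i)$ and $[0,\theta_{i+1})$ of $\widehat S$. Accuracy gives $Q'SQ'\preceq2Q'\widehat SQ'$ and $\|Q''SQ''\|_\infty\le2\theta_{i+1}$. Using $\|P\rho^{1/2}\|_2\le1$ and $\rho\preceq kI\otimes S$, we obtain
\begin{align*}
\|P\rho Q'\|_1&\le\|\rho^{1/2}Q'\|_2\le\sqrt{2/h_0},\\
\|P\rho Q''\|_1&\le\sqrt{k/\theta_i}\,\|P\rho Q''\|_2\le\sqrt{k/\theta_i}\,\|\rho^{1/2}Q''\|_\infty\le k\sqrt{2/h_0}.
\end{align*}
By Proposition~\ref{prop:basic}(b),
\[
|G(\rho)-G(P\rho P)-G(Q\rho Q)|\le4k^2\sqrt{2/h_0}\le\varepsilon/8.
\]
Now apply Proposition~\ref{prop:multi} to each block.
\end{proof}

\begin{proposition}[Variance bound]\label{prop:var}
Conditional on an accurate $\widehat S$, we have $\Var(\widehat f_n+\widehat g_n)\le\varepsilon^2/80$.
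\end{proposition}

\section{Variance analysis}\label{sec:variance}

The next lemma adapts \cite[Lemma 4.2 and Proposition 4.3]{CGW26} from a classical bit to a quantum register $A$.

\begin{lemma}[Norm of a kernel]\label{lem:kernel}
Let $X\succeq0$, and let $S=\tr_AX$ satisfy $\tr S\le1$ and $\|S\|_\infty\le\beta$. If a scalar function of order $a$ has an $M$-bounded representation, then its kernel $B_a$ satisfies
\[
\tr(X^{\otimes a}B_a^\dagger B_a)\le M^2\frac{(1+a\beta)^a}{(a-1)!}.
\]
\end{lemma}

\begin{proof}
The square root of the left side is a seminorm. By the triangle inequality, it suffices to treat $\tr(A_1E_{b_1c_1}\cdots A_aE_{b_ac_a})$ with contractions $A_i$ and $M=1$. Its kernel is the average, over $\pi\in\mathrm{Sym}(a)$, of the conjugates $K_\pi$ of
\[
\Bigl(\bigotimes_i|c_i\rangle\langle b_i|\Bigr)\otimes U\Bigl(\bigotimes_iA_i\Bigr),
\]
where $U$ is the cyclic shift on $B^{\otimes a}$. In $K_\pi$, the shift becomes an $a$-cycle $\gamma_\pi$, which is uniform when $\pi$ is uniform.

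In $\tr(X^{\otimes a}K_\pi^\dagger K_{\pi'})$, tracing out $A$ leaves a block of $X$, or zero, at each position. The remaining trace factors over the cycles of $\gamma_\pi^{-1}\gamma_{\pi'}$. By H\"older's inequality and Proposition~\ref{prop:basic}(a), a cycle of length $j$ contributes at most $\tr S^j\le\beta^{j-1}$ in absolute value. Each permutation equals $\gamma_\pi^{-1}\gamma_{\pi'}$ with probability at most $1/(a-1)!$. Finally,
\[
\sum_{\sigma\in\mathrm{Sym}(a)}\beta^{a-\#\mathrm{cycles}(\sigma)}=\prod_{i=0}^{a-1}(1+i\beta)\le(1+a\beta)^a.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $(R,r,\beta)$ be either $(Q,d,1/\log d)$ or $(P,\lceil\sqrt d\rceil,1)$. The Taylor kernels of $X\mapsto F_r(RXR)$ at $\rho$ are $B_a=R^{\otimes a}B'_aR^{\otimes a}$, where the $B'_a$ are those of $F_r$ at $R\rho R$. Hence
\[
\tr(\rho^{\otimes a}B_a^\dagger B_a)\le\tr\bigl((R\rho R)^{\otimes a}B_a'^\dagger B'_a\bigr).
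\]
Since $n\ge2\deg F_r$, we have $\binom na^{-1}\le a!(2/n)^a$ for $a\le\deg F_r$. We also have
\[
(1+a\beta)^a\le2^a\bigl(1+(e\beta)^aa!\bigr),\qquad(2a)!\ge(a!)^2,\qquad a\le2^a.
\]
Put $y=8e\Lambda^2r^2/n$. By Lemmas~\ref{lem:ustat} and~\ref{lem:kernel} and \eqref{eq:Ma}, the variance is at most
\[
\frac{e^{2\Lambda}\log^2(2r)}{r^2}\sum_{a\ge1}\Bigl(\frac{y^a}{(a!)^4}+\frac{(\beta y)^a}{(a!)^3}\Bigr)
\le\frac{e^{2\Lambda}\log^2(2r)}{r^2}\Bigl(e^{4y^{1/4}}+e^{3(\beta y)^{1/3}}\Bigr).
\]
For $R=Q$, we have $y\le(\log d)^4/256$, so both exponentials in parentheses are at most $d$. For $R=P$, we have $y\le1$. Each variance is therefore at most $Ce^{2\Lambda}\log^2(d)/d$. This is at most $\varepsilon^2/160$ because $\log d\ge C_0\Lambda$.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

Labels are classical in this section, and $A,A'$ denote triples of matrices.

\subsection{Reduction to three labels}

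We first show how to impose support constraints on a measurement.

\begin{lemma}[Penalties]\label{lem:pen}
Let $T\succ0$ and $R,\delta>0$. Given projectors $P_i$ and Hermitian matrices $W_i$, set
\[
H_i=T^{1/2}\bigl(W_i-(R+R^2/\delta)(I-P_i)\bigr)T^{1/2}.
\]
\begin{enumerate}
\item[(a)] If $N_i=P_iN_iP_i\succeq0$ and $\sum_iN_i=T$, then $G(H)\ge\sum_i\tr(N_iW_i)$.
\item[(b)] If $Y$ is Hermitian, $P_i(Y-W_i)P_i\succeq0$, and $\|Y-W_i\|_\infty\le R$ for all $i$, then $G(H)\le\tr(TY)+\delta\tr T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the measurement $T^{-1/2}N_iT^{-1/2}$. For (b), write a vector as $v=v_1+v_2$ with $v_1=P_iv$. Then
\[
v^\dagger(Y-W_i)v\ge-2R\|v_1\|\|v_2\|-R\|v_2\|^2\ge-\delta\|v_1\|^2-(R+R^2/\delta)\|v_2\|^2.
\]
So $T^{1/2}(Y+\delta I)T^{1/2}\succeq H_i$ for every $i$.
\end{proof}

\begin{lemma}[Three labels suffice]\label{lem:three}
For every $k\ge2$, there is a constant $C_k$ with the following property. For all $m$ and $0<t\le1/2$, there is an affine map from $k$-tuples $W$ of Hermitian $m\times m$ contractions to triples $H$ of Hermitian $2km\times2km$ matrices such that
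\[
\|H_i\|_\infty\le t^{-C_k},\qquad|G(H)-G(W)|\le32tkm.
\]
\end{lemma}

\begin{proof}
We work on $\mathbb C^k\otimes\mathbb C^2\otimes\mathbb C^m$ and suppress identities on the last factor. For $1\le j\le k$, let
\[
u_j=|j,0\rangle+|j,1\rangle,\qquad a_j=(e^{2\pi\mathrm ijx/k})_{x=1}^k,
\]
so that $\sum_ja_ja_j^\dagger=kI$. Let $\Pi_0,\Pi_1$ be the projectors onto the two values of the middle register. Define
\[
V=\sum_jt^ju_ja_j^\dagger,\qquad\Delta=\sum_{j,b}t^{4j}|j,b\rangle\langle j,b|,\qquad T=I+16t^2\Delta+\sum_jt^{2j}u_ju_j^\dagger.
\]
Then $I\preceq T\preceq2I$, and the pseudoinverse $V^+$ satisfies $V^+V=I$. Apply Lemma~\ref{lem:pen} with $\delta=t$, with $P_1=P_2=I$, with $P_3$ the projector onto the range of $V$, and with the matrices
\[
W'_1=-t^{-1}\Delta^{-1}\Pi_1,\qquad W'_2=-t^{-1}\Delta^{-1}\Pi_0,\qquad W'_3=(V^+)^\dagger\Bigl(\bigoplus_xW_x\Bigr)V^+.
\]
These matrices and the matrix $Y$ below have norm $t^{-O(k)}$, uniformly in $W$. We can therefore fix $R=t^{-O(k)}$ independently of $W$. The resulting map is affine and satisfies the norm bound.

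\emph{Primal solution.} Let $(M_x)$ be an optimal measurement for $W$. Set
\[
N_3=V\Bigl(\bigoplus_xM_x\Bigr)V^\dagger=\sum_jt^{2j}u_ju_j^\dagger+E+E^\dagger,\qquad
E=\sum_{j<j'}t^{j+j'}u_ju_{j'}^\dagger\otimes\sum_xe^{2\pi\mathrm i(j'-j)x/k}M_x.
\]
The last sum is a contraction. Summing over block diagonals gives $\|\Delta^{-1/2}E\|_\infty\le2\sum_{i\ge1}t^i\le4t$, so $EE^\dagger\preceq16t^2\Delta$. Hence
\[
N_1=(I-E)\Pi_0(I-E)^\dagger+16t^2\Delta-EE^\dagger,\qquad N_2=(I-E)\Pi_1(I-E)^\dagger
\]
are positive semidefinite, and $N_1+N_2+N_3=T$. Moreover,
\[
\Pi_1N_1\Pi_1\preceq16t^2\Delta\Pi_1,\qquad\Pi_0N_2\Pi_0\preceq16t^2\Delta\Pi_0.
\]
It follows that $G(H)\ge\sum_i\tr(N_iW'_i)\ge G(W)-32tkm$.

\emph{Dual solution.} Let $Y_0$ be dual optimal for $W$. By \eqref{eq:slack}, $\|Y_0\|_\infty\le k$. Set
\[
Y=tI+\sum_j\frac{|j,0\rangle\langle j,1|+|j,1\rangle\langle j,0|}{2kt^{2j}}\otimes Y_0.
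\]
For $i=1,2$, the $j$th block of $Y-W'_i$ has diagonal entries $t$ and $t+t^{-1-4j}$, and an off-diagonal entry of norm at most $t^{-2j}$. It is therefore positive semidefinite. For $i=3$, we have
\[
V^\dagger YV=tV^\dagger V+I\otimes Y_0\succeq\bigoplus_xW_x=V^\dagger W'_3V.
\]
Finally, $\tr(TY)=t\tr T+\tr Y_0$ and $\tr T\le4km$. Thus $G(H)\le G(W)+8tkm$.
\end{proof}

\subsection{A discrimination problem of exponential degree}

\begin{lemma}[Collision lower bound \cite{AS04,Kut05,BT16}]\label{lem:col}
Let $N=2^\ell$, and describe a map $\phi:\{0,1\}^\ell\to\{0,1\}^\ell$ by its $N\ell$ output bits. Suppose that a real polynomial in these bits lies in $[-1,1]$ for every $\phi$, is at least $2/3$ on one-to-one maps, and is at most $-2/3$ on two-to-one maps. Then its degree is $\Omega(N^{1/3})$.
\end{lemma}

\begin{lemma}[Exponential degree]\label{lem:degree}
Let $\ell$ be sufficiently large and $D=\lfloor2^{\ell/4}\rfloor$. There are an integer $m_1\le e^{C\ell}$ and finitely supported distributions $\pi_\pm$ on triples of positive semidefinite $m_1\times m_1$ matrices with $\sum_iA_i=I$ and $\tr A_i=m_1/3$, such that
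\[
\E_{\pi_+}G(A)-\E_{\pi_-}G(A)\ge\ell^{-C}m_1,
\]
while every polynomial of degree at most $D$ in the entries has the same mean under $\pi_+$ and $\pi_-$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Walsh--Hadamard transform.}
Let $N=2^\ell$. For a map $\phi$ as above and signs $\sigma\in\{\pm1\}^N$, define
\[
x_0(a,b)=\sigma_b(-1)^{a\cdot\phi(b)},\qquad a,b\in\{0,1\}^\ell.
\]
Let $B_1,\dots,B_{2\ell}$ be the normalized one-bit Hadamard transforms, first on the bits of $b$ and then on those of $a$. Put $x_i=B_ix_{i-1}$. Then
\[
x_{2\ell}(a',b')=\sum_{b:\phi(b)=a'}\sigma_b(-1)^{b'\cdot b}.
\]
If $\phi$ is one-to-one, all entries of $x_{2\ell}$ are $\pm1$. If it is two-to-one, then $\|x_{2\ell}\|_1=N^2/2$.

In both cases, every entry of every $x_i$ is a linear form in $\sigma$ whose squared coefficients sum to at most $2$. Indeed, for $i\le\ell$ there are $2^i$ nonzero coefficients, each of magnitude $2^{-i/2}$. For $i=\ell+j$ they have magnitude $(2^j/N)^{1/2}$, and occur at the at most $2N/2^j$ points $b$ for which the first $j$ bits of $\phi(b)$ take a prescribed value.

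Call $\sigma$ \emph{good} if $\|x_i\|_\infty\le\ell$ for all $i$. By Hoeffding's inequality, a uniform $\sigma$ fails to be good with probability at most $2(2\ell+1)N^2e^{-\ell^2/4}\le e^{-\ell}$.

\emph{Step 2: a sparse linear program.}
For $z=(z_0,\dots,z_{2\ell})$, let $Lz=(B_iz_{i-1}-z_i)_{i=1}^{2\ell}$. Index the columns of $L$ by $e$ and its rows by $r$. Each row and each column has at most three nonzero entries, all of magnitude at most one. Let $\kappa_e=1$ on the last layer and $\kappa_e=\ell$ elsewhere. We will encode the program
\[
\max\{w\cdot z:Lz=0,\ |z_e|\le\kappa_e\},\qquad w=(x_0,0,\dots,0).
\]
For one-to-one $\phi$ and good $\sigma$, the point $z=(x_0,\dots,x_{2\ell})$ is feasible and has value $N^2$. For every $\phi$, the vector $y=(x_1,\dots,x_{2\ell})$ satisfies
\[
w-L^{\mathsf T}y=(0,\dots,0,x_{2\ell}).
\]

\emph{Step 3: encoding with a constant number of labels.}
Use the space of dimension $(4\ell+1)N^2$ with basis vectors $|e\rangle$ and $|r\rangle$. For $s=\pm1$, put
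\[
D_{e,s}=|e\rangle\langle e|+\sum_r(|L_{re}|+sL_{re})|r\rangle\langle r|,\qquad T=\sum_{e,s}\frac{\kappa_e}2D_{e,s}.
\]
Then $0\prec T\preceq3\ell I$. The diagonal matrix $D_{e,s}$ has at most four nonzero entries. It is the average of $vv^\dagger$ over the at most $16$ vectors $v$ whose coordinates are signed square roots of these entries. We say that these vectors have type $(e,s)$.

The support of each vector meets those of boundedly many others. So the vectors can be coloured with a universal number $k_0$ of colours in such a way that vectors of one colour have disjoint supports. Let $P_i$ project onto the span of colour $i$, and let
\[
W_i=\sum_{v\text{ of colour }i}s\,w_e\,\frac{vv^\dagger}{\|v\|^4},
\]
where $(e,s)$ is the type of $v$. Thus $v^\dagger W_iv=sw_e$ for $v$ of colour $i$, and $\|W_i\|_\infty\le1$. Apply Lemma~\ref{lem:pen} with $R=C\ell$ and with $\delta=c\ell^{-2}$ chosen so that $\delta\tr T\le N^2/8$. This gives a $k_0$-tuple $H'$ that is affine in $x_0$ and has norms $\ell^{O(1)}$ for all $\phi,\sigma$.

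For feasible $z$, the identity $Lz=0$ gives $\sum_{e,s}\frac12(\kappa_e+sz_e)D_{e,s}=T$. Divide the weight $\frac12(\kappa_e+sz_e)$ equally among the vectors of type $(e,s)$, and let $N_i$ be the weighted sum of $vv^\dagger$ over colour $i$. Then $\sum_i\tr(N_iW_i)=w\cdot z$. Hence $G(H')\ge N^2$ for one-to-one $\phi$ and good $\sigma$.

For two-to-one $\phi$ and good $\sigma$, take
\[
Y=\sum_ry_r|r\rangle\langle r|+\sum_e\Bigl(\bigl|(w-L^{\mathsf T}y)_e\bigr|-\sum_r|L_{re}|y_r\Bigr)|e\rangle\langle e|.
\]
It has norm $O(\ell)$. For $v$ of type $(e,s)$,
\[
v^\dagger Yv=\bigl|(w-L^{\mathsf T}y)_e\bigr|+s(L^{\mathsf T}y)_e\ge sw_e.
\]
Since $Y$ is diagonal and the supports within a colour are disjoint, $P_i(Y-W_i)P_i\succeq0$. Also, $\tr(TY)=\sum_e\kappa_e|(w-L^{\mathsf T}y)_e|=N^2/2$. Hence $G(H')\le5N^2/8$.

\emph{Step 4: three labels and duality.}
Rescale $H'$ to contractions, apply Lemma~\ref{lem:three} with $t$ a sufficiently small inverse polynomial in $\ell$, and rescale again. We obtain a triple $H$ of contractions of size $m_0=2k_0(4\ell+1)N^2$, affine in $x_0$. For some $\alpha$ and some $\gamma\ge\ell^{-C}$, and for good $\sigma$, the ratio $G(H)/m_0$ is at least $\alpha+3\gamma$ in the one-to-one case and at most $\alpha-3\gamma$ in the two-to-one case.

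The function $\Psi(\phi)=\E_\sigma G(H)/m_0$ lies in $[-1,1]$ for every $\phi$. Since $2e^{-\ell}\le\gamma$, it satisfies the same two bounds with $2\gamma$ in place of $3\gamma$.

No polynomial of degree $\ell D$ approximates $\Psi$ uniformly to within $\gamma$. Otherwise, compose it with a Bernstein polynomial of degree $O(\gamma^{-2})$ for $\mathrm{sgn}(u-\alpha)$ on $[-2,2]$. The result has degree $o(N^{1/3})$, contrary to Lemma~\ref{lem:col}. By linear programming duality, there are two distributions on $\phi$ that agree on all polynomials of degree at most $\ell D$ and whose means of $\Psi$ differ by at least $2\gamma$.

Draw $\phi$ from either distribution, and draw $\sigma$ uniformly and independently. Let $\overline H=(H_1+H_2+H_3)/3$ and, with indices modulo three, set
\[
A_i^0=\frac I3+\frac{H_i-\overline H}6,\qquad A_i=A_i^0\oplus A_{i+1}^0\oplus A_{i+2}^0,\qquad m_1=3m_0.
\]
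This defines $\pi_\pm$. For fixed $\sigma$, each entry of $A$ has degree at most $\ell$ in the bits of $\phi$, so the moments agree up to degree $D$. Finally, $G(A)=m_0+(G(H)-\tr\overline H)/2$, and $\tr\overline H$ has the same mean under both distributions.
\end{proof}

\subsection{Matching the traces of words}

We now pass from distributions to single triples, and from degree $D$ to any degree $K$.

\begin{proposition}[Hard triples]\label{prop:hard}
There is a universal constant $C_1$ such that the following holds. Let $\ell$ be sufficiently large, $D=\lfloor2^{\ell/4}\rfloor$, $K\ge1$, and $\lambda=1+8K^2/D$. There are triples $A,A'$ of positive semidefinite matrices of size $m\le e^{C_1(\ell+K)}$ such that:
\begin{enumerate}
\item[(a)] $\tr(A_{i_1}\cdots A_{i_j})=\tr(A'_{i_1}\cdots A'_{i_j})$ for all words of length $j\le K$;
\item[(b)] $\sum_iA_i\preceq\lambda I$, $\sum_iA'_i\preceq\lambda I$, and $\tr A_i=\tr A'_i=\tau/3$ for all $i$ and some $\tau\le m$;
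\item[(c)] $G(A)-G(A')\ge\ell^{-C_1}m$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use binomial weights on squares, as in the dual polynomial for OR \cite{Spa08}. For $|i|\le K$, set
\[
s_i=1+\frac{8i^2}D,\qquad\nu_i=(-1)^i\binom{2K}{K+i}\binom{2K}K^{-1}s_i^{-D-1}.
\]
The $2K$th finite difference annihilates polynomials of degree below $2K$. So $\sum_i\nu_is_i^j=0$ for $D<j\le D+K$. Bernoulli's inequality gives
\[
\sum_{i\ne0}|\nu_i|s_i\le2\sum_{i\ge1}\frac1{8i^2}<\frac12,\qquad\text{while}\qquad\nu_0s_0=1.
\]
Take $\pi_\pm$ from Lemma~\ref{lem:degree}. The signed measure $\nu\otimes(\pi_+-\pi_-)$ has atoms $(s_\alpha,A^\alpha)$ with weights $w_\alpha$, where $1\le s_\alpha\le\lambda$. For every word of length $1\le j\le K$,
\[
\sum_\alpha w_\alpha s_\alpha^j\tr(A^\alpha_{i_1}\cdots A^\alpha_{i_j})=0,\qquad\sum_\alpha|w_\alpha|s_\alpha\le3,\qquad\sum_\alpha w_\alpha s_\alpha G(A^\alpha)\ge\frac{m_1}{2\ell^C}.
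\]
With the signs fixed, the left sides are at most $3^{K+1}$ real linear functions of the $|w_\alpha|$. By Carath\'eodory's theorem for cones, we may preserve their values using at most $3^{K+1}$ atoms.

To realize fractional multiplicities, we claim that for $0<\theta<1$ there are $t_1,\dots,t_K$ and $t'_1,\dots,t'_{K-1}$ in $(0,1)$ with
\begin{equation}\label{eq:pade}
\sum_it_i^j-\sum_i(t'_i)^j=\theta\qquad(1\le j\le K).
\end{equation}
The moments of the $\mathrm{Beta}(\theta,1-\theta)$ distribution are the Taylor coefficients of $(1-z)^{-\theta}$. Its $K$-point Gaussian quadrature has nodes $t_i\in(0,1)$ and positive weights $p_i$, with
\[
\sum_i\frac{p_i}{1-t_iz}=(1-z)^{-\theta}+O(z^{2K}).
\]
The left side has a zero between any two consecutive poles, so it equals $\prod_i(1-t'_iz)/\prod_i(1-t_iz)$ with $t'_i\in(0,1)$. Taking logarithms proves \eqref{eq:pade}.

Let $L=\lceil2K3^{K+1}\lambda\rceil$, and write $L|w_\alpha|=q_\alpha+\theta_\alpha$ with $q_\alpha$ an integer and $0\le\theta_\alpha<1$. We build $A$ and $A'$ as direct sums. If $w_\alpha>0$, put $q_\alpha$ copies of $s_\alpha A^\alpha$ into $A$. If also $\theta_\alpha>0$, apply \eqref{eq:pade} with $\theta=\theta_\alpha$, and put the blocks $t_is_\alpha A^\alpha$ into $A$ and the blocks $t'_is_\alpha A^\alpha$ into $A'$. If $w_\alpha<0$, exchange the roles of $A$ and $A'$.

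By \eqref{eq:pade} and homogeneity, (a) holds and $G(A)-G(A')=L\sum_\alpha w_\alpha s_\alpha G(A^\alpha)$. The dimension and total trace of each triple are at most $(3L+2K3^{K+1}\lambda)m_1\le4Lm_1$. Pad both with zeros to size $m=4Lm_1$.
\end{proof}

\subsection{Indistinguishability}

A \emph{Gaussian matrix} will mean a $d\times m$ matrix, with $m\le d$, whose entries are independent centered complex Gaussians of variance $1/d$. We use the standard bound
\begin{equation}\label{eq:gauss}
\Pr\bigl[\text{all singular values of }V\text{ are within }C(\sqrt{m/d}+t)\text{ of }1\bigr]\ge1-2e^{-t^2d}
\end{equation}
for such $V$; see \cite[Theorem 4.6.1]{Ver18}, whose net argument also applies over $\mathbb C$. It implies $\E\|V\|_\infty^{2j}\le C^j$ for $1\le j\le d$.

For a Hermitian matrix $\omega$ on $\mathbb C^3\otimes\mathbb C^d$, let
\[
\Pi(\omega)=e^{-\tr\omega}\bigoplus_{j\ge0}\frac{\omega^{\otimes j}}{j!}.
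\]
If $\omega\succeq0$, this is a Poisson state (cf.\ \cite{Tsa21}): it holds a Poisson number of copies of $\omega/\tr\omega$, with mean $\tr\omega$. For $\Delta\succeq0$, let $\mathcal M_\Delta$ be the channel that appends $\Pi(\Delta)$ and randomly permutes all systems. The binomial expansion gives, for every Hermitian $\omega$,
\begin{equation}\label{eq:merge}
\mathcal M_\Delta(\Pi(\omega))=\Pi(\omega+\Delta).
\end{equation}

\begin{proposition}[Noncommutative moment matching]\label{prop:indist}
For every $c_0>0$, there is $\zeta>0$ such that the following holds for all sufficiently large $d$. Let $A,A'$ be triples of positive semidefinite matrices of size $m\le d^{1/4}$, with $\sum_iA_i\preceq I$ and $\sum_iA'_i\preceq I$. Suppose that their words of length at most $K$ have equal traces, where $K\ge c_0\log d$. For a $d\times m$ Gaussian matrix $V$, put
\[
\Delta=\kappa\bigoplus_iVA_iV^\dagger,\qquad\Delta'=\kappa\bigoplus_iVA'_iV^\dagger.
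\]
If $\kappa,\beta>0$ and $\kappa^2\le\zeta\beta d$, then
\[
\|\E\Pi(\beta I+\Delta)-\E\Pi(\beta I+\Delta')\|_1\le d^{-2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: passing to entire functions.}
Let $\mathcal F$ be the Bargmann space \cite{Bar61} of entire functions of $Z=Z_1\oplus Z_2\oplus Z_3$, where $Z_i\in\mathbb C^{d\times d}$. Its norm is $\|f\|^2=\E|f(Z)|^2$, where the entries of the $Z_i$ are independent centered complex Gaussians of variance $1/\beta$. Write $f_j$ for the homogeneous part of degree $j$. Then $\|f_j\|$ is $\sqrt{j!\beta^{-j}}$ times the Euclidean norm of its symmetric coefficient tensor. Since symmetrization is a contraction,
\begin{equation}\label{eq:prod}
\|f_ig_j\|\le\binom{i+j}i^{1/2}\|f_i\|\|g_j\|\le2^{(i+j)/2}\|f_i\|\|g_j\|.
\end{equation}

For block-diagonal Hermitian $\Theta$, let $e_\Theta(Z)=e^{\tr(\Theta Z)}$. Direct calculation gives
\[
\langle e_\Theta,e_{\Theta'}\rangle=e^{\tr(\Theta\Theta')/\beta}=\tr\bigl(\Pi(\beta I)^{-1}\Pi(\beta I+\Theta)\Pi(\beta I+\Theta')\bigr).
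\]
The $e_\Theta$ span a dense subspace, because their derivatives at $\Theta=0$ span the polynomials. Cauchy--Schwarz gives $\|\Xi\|_1\le\|\Pi(\beta I)^{-1/2}\Xi\|_2$. So $e_\Theta\mapsto\Pi(\beta I+\Theta)$ extends to a linear map $\mathcal T$ on $\mathcal F$ with $\|\mathcal Tf\|_1\le\|f\|$.

By \eqref{eq:merge}, $\mathcal T(e_\Delta e_\Theta)=\mathcal M_\Delta(\mathcal Te_\Theta)$. Differentiating at $\Theta=0$ gives the same identity with any polynomial $p$ in place of $e_\Theta$. Therefore
\begin{equation}\label{eq:mult}
\|\mathcal T(e_\Delta p)\|_1\le\|p\|.
\end{equation}

\emph{Step 2: truncation.}
Let $\mathcal E$ be the event $\|V\|_\infty\le2$. It fails with probability at most $e^{-cd}$. Put
\[
f=\E[\mathbf1_{\mathcal E}e_\Delta],\qquad f'=\E[\mathbf1_{\mathcal E}e_{\Delta'}].
\]
It suffices to prove $\|\mathcal T(f'-f)\|_1\le2d^{-3}$. If $\widetilde\Delta$ is formed from an independent copy $\widetilde V$ of $V$, then
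\[
0\le\tr(\Delta\widetilde\Delta)/\beta\le\zeta d\|V^\dagger\widetilde V\|_2^2.
\]
For fixed $V$ with $\|V\|_\infty\le2$, the variable $d\|V^\dagger\widetilde V\|_2^2$ is at most $4\xi$, where $\xi$ is a sum of $m^2$ independent exponential variables of mean one. Since $\E e^{\xi/2}=2^{m^2}$, we get
\[
\|f_j\|^2\le\E(4\zeta\xi)^j/j!\le(8\zeta)^j2^{m^2}.
\]
Taking $\zeta\le1/128$ gives, for all $j$,
\begin{equation}\label{eq:fj}
\|f_j\|,\ \|f'_j\|\le2^{m^2/2}4^{-j}.
\end{equation}

Without truncation, Gaussian integration gives, near $Z=0$,
\[
g(Z):=\E e_\Delta(Z)=\det\Bigl(I-\frac\kappa d\sum_iA_i^{\mathsf T}\otimes Z_i\Bigr)^{-1}.
\]
Define $g'$ in the same way from $A'$, and set $J=\lceil2\sqrt d\rceil$. We have
\[
\|(e_\Delta)_j\|\le(\zeta dm\|V\|_\infty^4)^{j/2}\le(d\|V\|_\infty^2)^j.
\]
Cauchy--Schwarz and \eqref{eq:gauss} now give, for a universal $c'>0$,
\begin{equation}\label{eq:low}
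\|f_j-g_j\|,\ \|f'_j-g'_j\|\le(Cd)^Je^{-cd/2}\le e^{-c'd}\qquad(j\le J).
\end{equation}

\emph{Step 3: the ratio of determinants.}
Expand $\log(g'/g)$ in traces of powers. The terms of degree at most $K$ cancel by hypothesis. Hence, for $\|Z\|_\infty\le\theta d/(3\kappa)$,
\[
|\log(g'/g)|\le2dm\sum_{j>K}\theta^j\le d^{-3},
\]
provided that $\theta>0$ is sufficiently small in terms of $c_0$. Let $h_j$ be the homogeneous parts of $g'/g$. For $j\ge1$, Cauchy's estimate gives
\[
|h_j(Z)|\le2d^{-3}\Bigl(\frac{3\kappa\|Z\|_\infty}{\theta d}\Bigr)^j.
\]
For $1\le j\le J$, we have $\E\|Z\|_\infty^{2j}\le(Cd/\beta)^j$. So, for sufficiently small $\zeta$,
\[
\|h_j\|\le2d^{-3}(C\zeta/\theta^2)^{j/2}\le2d^{-3}4^{-j}.
\]
The polynomial $h=\sum_{j\le J}h_j$ has $h_0=1$, and thus satisfies $\|h-1\|\le d^{-3}$.

The series $g'-gh$ has no terms of degree at most $J$. Use \eqref{eq:prod} together with \eqref{eq:low} for these degrees, and together with \eqref{eq:fj} for the others. This yields
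\[
\|f'-fh\|\le(J+2)^22^Je^{-c'd}+\sum_{j>J}(j+2)2^{m^2/2}2^{j/2}4^{-j}\le d^{-3},
\]
since $m^2\le\sqrt d$. Averaging \eqref{eq:mult} over $V$, we conclude that
\[
\|\mathcal T(f'-f)\|_1\le\|f'-fh\|+\|\mathcal T(f\cdot(h-1))\|_1\le2d^{-3}.\qedhere
\]
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:hmin}]
Suppose that $\log d\ge C_0\Lambda$. By Propositions~\ref{prop:bias} and~\ref{prop:var} and Chebyshev's inequality, Algorithm~\ref{alg:main} has error at most $3\varepsilon/8+\varepsilon/2$, except with probability at most $1/20+1/20$. It uses $O(\Lambda^2d^2/\log^4d)$ samples.

Otherwise, $|G(\widehat\rho)-G(\rho)|\le k\sqrt{kd}\,\|\widehat\rho-\rho\|_2$. By Lemma~\ref{lem:tom}, this is at most $\varepsilon$ with probability at least $9/10$. The cost is $O(k^4\varepsilon^{-2}\Lambda^4d^2/\log^4d)$.

Since $G(\rho)\ge1/k$, running the algorithm with accuracy $\varepsilon/(4k)$ estimates $H_{\min}(A|B)$ to within $\varepsilon$.
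\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Hash the labels to $k=\lceil(140/\varepsilon)^4\rceil$ values, using the same random map for all samples. By Lemma~\ref{lem:hash} and Markov's inequality, $\Pg$ changes by at most $\varepsilon/2$ with probability at least $9/10$. Run Algorithm~\ref{alg:main} on the hashed samples with accuracy $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $C_1$ from Proposition~\ref{prop:hard}, set
\[
\ell=\bigl\lfloor\min\{(8\varepsilon)^{-1/C_1},20\log\log d\}\bigr\rfloor,\qquad\gamma=\ell^{-C_1}\ge8\varepsilon,\qquad K=\Bigl\lceil\frac{\log d}{10C_1}\Bigr\rceil.
\]
That proposition gives triples $A,A'$ of size $m\le d^{1/4}$ and total trace $\tau$. Since $0\le G(A')\le G(A)\le\tau$, we have $\gamma m\le\tau\le m$.

Let $\eta=c_1\gamma$ for a small universal constant $c_1$, and let $q=\lfloor\eta^2d/m\rfloor$. Draw independent $d\times m$ Gaussian matrices $V_1,\dots,V_q$, and define
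\[
\omega_i=\frac\eta{3d}I+\frac1{q\tau}\sum_{p=1}^qV_pA_iV_p^\dagger,\qquad\rho_i=\frac{\omega_i}{\tr\omega_i}.
\]
Define $\omega'_i$ and $\rho'_i$ from $A'$ in the same way.

By \eqref{eq:gauss}, the matrix $V=(V_1|\cdots|V_q)$ has singular values $1\pm C\eta$ with probability $1-o(1)$. On this event, $\tr\omega_i=1/3\pm C\eta$. Proposition~\ref{prop:basic}, with part (c) applied to $V$ and to its pseudoinverse, gives $G(\omega)=G(A)/\tau\pm C\eta$. For small $c_1$, the guessing probability of the equiprobable states $\rho_1,\rho_2,\rho_3$ is therefore within $\gamma/8$ of $G(A)/\tau$. The same holds for $A'$, and $G(A)/\tau-G(A')/\tau\ge\gamma$. So an $\varepsilon$-accurate estimate determines which triple was used.

Let $n=c_2\gamma^7d^2/\lambda^2$. Apply Proposition~\ref{prop:indist} to $A/\lambda$ and $A'/\lambda$, with
\[
\beta=\frac{n\eta}{3d},\qquad\kappa=\frac{n\lambda}{q\tau}\le\frac{2n\lambda}{\eta^2\gamma d}.
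\]
Its hypothesis holds for a small universal $c_2$, since $\kappa^2/(\beta d)\le12n\lambda^2/(\eta^5\gamma^2d^2)$. Replace $A$ by $A'$ in one of the $q$ summands at a time. By \eqref{eq:merge}, the other summands are added by a channel that is independent of the one being replaced. Hence
\[
\|\E\Pi(n\omega)-\E\Pi(n\omega')\|_1\le qd^{-2}\le1/d.
\]

With probability $1-o(1)$, either Poisson state contains at least $n/8$ copies of each of its three states. An estimator using at most $n/8$ samples of each would distinguish the two mixtures with probability $2/3-o(1)$, which is impossible. The sample complexity is thus at least
\[
\frac n8\ge c\,\ell^{-7C_1}d^2\min\Bigl\{1,\frac{2^{\ell/2}}{\log^4d}\Bigr\}.
\]
If the minimum equals one, this is $\Omega(d^2/(\log\log d)^{7C_1})$. Otherwise $\ell<\lfloor20\log\log d\rfloor$, so $\ell=\lfloor(8\varepsilon)^{-1/C_1}\rfloor$ and $\ell^{-7C_1}2^{\ell/2}\ge\exp(\varepsilon^{-c})$.
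\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The set $\mathcal R_q(\rho)$ is compact and convex. Let $s(W)=\max_{\sigma\in\mathcal R_q(\rho)}\tr(W\sigma)$ be its support function.

First suppose that $W=\sum_{i,j}W_{ij}\otimes|i\rangle\langle j|\succeq0$ and $\tr W\le1$. The map
\[
\mathcal W(X)=\sum_{i,j}\tr(W_{ij}X)|j\rangle\langle i|
\]
from $A$ to $\mathbb C^q$ is completely positive. The matrices $\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N^\dagger(|i\rangle\langle j|)$ are exactly the feasible points of \eqref{eq:G} on $\mathbb C^q\otimes B$. Hence $s(W)=G((\mathcal W\otimes\mathrm{id})(\rho))$. With $F=I-\sum_iW_{ii}\succeq0$, the map $\mathcal W'(X)=\mathcal W(X)+\tr(FX)I/q$ is a channel, and
\[
s(W)=G\bigl((\mathcal W'\otimes\mathrm{id})(\rho)\bigr)-\tr(F\rho_A)/q.
\]
Theorem~\ref{thm:hmin} estimates the first term, and direct measurement estimates the second. A general Hermitian contraction $W$ reduces to this case through $(W+I)/(2kq)$.

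Take an $\varepsilon/8$-net of the Hermitian contractions in operator norm. Its size is independent of $d$. Using medians of repeated runs, estimate $s$ to within $\varepsilon/8$ on the whole net. Output any state $\widehat\rho$ whose support function agrees with all estimates to within $\varepsilon/8$; the true state is one such choice. The two support functions then differ by at most $\varepsilon/2$ on all contractions, which bounds the Hausdorff distance.

For an ensemble, choose $\widehat\rho$ with a classical label. Partition the probability simplex on $k$ labels into cells of $\ell_1$ diameter $\delta$. Given a measurement, merge the outcomes whose posterior distributions lie in the same cell. The number $q$ of outcomes then depends only on $k$ and $\delta$. Every Bayes risk changes by at most $\delta$. The mutual information changes by at most the modulus of continuity of entropy on the simplex at $\delta$. Both quantities are uniformly continuous in the resulting joint distribution, with moduli independent of $d$ and of the loss. The claim follows from the first part with sufficiently small $\delta$ and accuracy.
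\end{proof}

\section*{AI Use Disclosure}
This manuscript, including its proofs, was produced by an AI system and has not been independently refereed.

\begin{thebibliography}{PSTW26}
\bibitem[AS04]{AS04} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{J. ACM} 51(4), 2004.
\bibitem[vAG19]{vAG19} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. \emph{ICALP}, 2019. arXiv:1804.05058.
\bibitem[Bar61]{Bar61} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem[BST26]{BST26} A.~Bakshi, A.~V.~Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.
\bibitem[BT09]{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2(1), 2009.
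\bibitem[BT16]{BT16} M.~Bun and J.~Thaler. Dual polynomials for collision and element distinctness. \emph{Theory of Computing} 12, 2016. arXiv:1503.07261.
\bibitem[CGW26]{CGW26} Z.~Chen, M.~Gao, and Q.~Wang. Optimal trace distance estimation. arXiv:2611.32530, 2026.
\bibitem[FOW26]{FOW26} M.~Fanizza, R.~O'Donnell, and C.~Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680, 2026.
\bibitem[GB10]{GB10} M.~Gu\c t\u a and C.~Butucea. Quantum $U$-statistics. \emph{J. Math. Phys.} 51, 2010.
\bibitem[Hel76]{Hel76} C.~W.~Helstrom. \emph{Quantum Detection and Estimation Theory}. Academic Press, 1976.
\bibitem[KRS09]{KRS09} R.~K\"onig, R.~Renner, and C.~Schaffner. The operational meaning of min- and max-entropy. \emph{IEEE Trans. Inf. Theory} 55(9), 2009.
\bibitem[Kut05]{Kut05} S.~Kutin. Quantum lower bound for the collision problem with small range. \emph{Theory of Computing} 1, 2005.
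\bibitem[McF73]{McF73} R.~L.~McFarland. A family of difference sets in non-cyclic groups. \emph{J. Combin. Theory Ser. A} 15, 1973.
\bibitem[OW16]{OW16} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem[Pat26]{Pat26} D.~Patel. Optimal quantum algorithms for estimating trace distance and related distinguishability measures. arXiv:2612.00833, 2026.
\bibitem[PSTW26]{PSTW26} A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. The Keyl--Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117, 2026.
\bibitem[Ren05]{Ren05} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.
\bibitem[\v Spa08]{Spa08} R.~\v Spalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem[Tsa21]{Tsa21} M.~Tsang. Poisson quantum information. \emph{Quantum} 5, 2021.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
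\bibitem[VV11]{VV11} G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem[Wan26]{Wan26} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.
\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory} 62(6), 2016.
\bibitem[YKL75]{YKL75} H.~P.~Yuen, R.~S.~Kennedy, and M.~Lax. Optimum testing of multiple hypotheses in quantum detection theory. \emph{IEEE Trans. Inf. Theory} 21(2), 1975.
\end{thebibliography}

\appendix

\section{Proof of the multiscale polynomial bounds}\label{app:multi}

The \emph{weight} of a polynomial expression is the sum of the absolute values of its coefficients. We use the following facts from \cite[Lemma 2.3, Appendix B.1, and Lemma B.1]{CGW26}. Here $T_m$ is the Chebyshev polynomial of degree $m$.

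\begin{lemma}[Approximation and filters \cite{CGW26}]\label{lem:cheb}\leavevmode
\begin{enumerate}
\item[(a)] For $K\ge2$, there is a real polynomial $q_K$ of degree at most $K$ with $q_K(0)=0$, such that $|q_K'|\le1$ and $|q_K(x)-|x||\le C/K$ on $[-1,1]$.
\item[(b)] The polynomial $r_m(x)=(1-T_m(1-x))/(m^2x)$ is a convex combination of the $T_i(1-x)$ with $i<m$. On $[0,1]$,
\[
\max\{0,1-m^2x\}\le r_m(x)\le\min\{1,2/(m^2x)\}.
\]
\item[(c)] Let $0\preceq S\preceq I$ and $a\ge1$. The coefficient $\Theta$ of $t^a$ in $T_m(I-S-tE)$ has a representation, in the single matrix $E$, bounded by $(2m^2)^a/(2a)!$. Both $\Theta S^{1/2}$ and $S^{1/2}\Theta$ have representations bounded by $2^am^{2a-1}/(2a-1)!$.
\end{enumerate}
\end{lemma}

Since $|q_K|\le1$ on $[-1,1]$, its Chebyshev expansion shows that it has weight at most $C^K$.

\subsection{Approximation at a fixed scale}

\begin{lemma}\label{lem:flat}
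Let $0<\eta,\delta\le1/2$ and $D=\exp((k/\eta)^C\log(1/\delta))$. There is a trace polynomial $P$ of degree at most $D$ and weight at most $e^D$, real on Hermitian inputs and without constant term, with the following property. Let $X\succeq0$, $S=\tr_AX$, and $Z=S^{-1/4}XS^{-1/4}$. If $\widetilde Z$ is Hermitian and $\|Z\|_\infty,\|\widetilde Z\|_\infty\le1$, then
\[
|P(\widetilde Z)-G(X)|\le\eta\tr S+(k/\eta)^C\bigl(\|\widetilde Z-Z\|_2^2+\delta^2\rank S\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Bounded optimal solutions.} For the moment, restrict $B$ to the support of $S$. Let $M,Y$ be optimal in \eqref{eq:G}, and put $N^*=S^{1/4}MS^{1/4}$ and $Y^*=S^{-1/4}YS^{-1/4}$. Then
\[
\tr_AN^*=\tr_AZ=S^{1/2},\qquad I\otimes Y^*\succeq Z,\qquad\tr(N^*Z)=\tr(Y^*S^{1/2})=G(X).
\]
Both $N^*$ and $Z$ lie between $0$ and $kI\otimes S^{1/2}$, so $\|N^*\|_2^2,\|Z\|_2^2\le k\tr S$. By \eqref{eq:slack} and the bound $\|\tr_A(\cdot)\|_2^2\le k\|\cdot\|_2^2$,
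\[
\|Y^*\|_2^2=\tr\bigl((S^{-1/2}Y)^2\bigr)\le\|S^{-1/2}Y\|_2^2\le k\|S^{-1/2}X^{1/2}\|_\infty^2\|X^{1/2}\|_2^2\|M\|_\infty^2\le k^4\tr S.
\]

\emph{Gradient ascent.} Let $\mu=k^4/\eta$ and
\[
\Gamma(N,Z)=\tr(NZ)-\frac\mu2\tr\bigl((\tr_A(N-Z))^2\bigr).
\]
For $N\succeq0$, we have $\tr(NZ)\le G(X)+\tr(Y^*\tr_A(N-Z))$. Hence
\[
\Gamma(N,Z)\le G(X)+\frac{\|Y^*\|_2^2}{2\mu}\le G(X)+\frac\eta2\tr S.
\]
The function $\Gamma(\cdot,Z)$ is concave, and its gradient is $\mu k$-Lipschitz. Projected gradient ascent on the positive cone, started at $N_0=0$, takes the form
\[
N_{t+1}=[\mathcal L(N_t,Z)]_+,\qquad\mathcal L(N,Z)=N-\frac1kI\otimes\tr_A(N-Z)+\frac Z{\mu k}.
\]
The standard one-step inequality \cite[Lemma 2.3]{BT09} states that, for all $N\succeq0$,
\[
\Gamma(N_{t+1},Z)\ge\Gamma(N,Z)+\frac{\mu k}2\bigl(\|N_{t+1}-N\|_2^2-\|N_t-N\|_2^2\bigr).
\]
Taking $N=N_t$ shows that the values are nondecreasing. Taking $N=N^*$ and summing over $T$ steps gives $\Gamma(N_T,Z)\ge G(X)-\mu k\|N^*\|_2^2/(2T)$. With $T=\lceil k^6/\eta^2\rceil$, we obtain
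\begin{equation}\label{eq:gd}
|\Gamma(N_T,Z)-G(X)|\le\frac\eta2\tr S.
\end{equation}
The iterates remain supported on $A\otimes\operatorname{supp}S$ when computed on the full space, to which we now return.

\emph{Polynomial iterates.} The map $N\mapsto N-\frac1kI\otimes\tr_AN$ is an orthogonal projection for the Hilbert--Schmidt inner product. We have
\[
\|\mathcal L(N,Z)\|_2\le\|N\|_2+2\|Z\|_2,\qquad\|\mathcal L(N,Z)\|_\infty\le2\|N\|_\infty+2\|Z\|_\infty.
\]
Let $R=2^{T+1}$, $K=\lceil CR/\delta\rceil$, and $p(u)=(u+Rq_K(u/R))/2$. On $[-R,R]$, the polynomial $p$ is $1$-Lipschitz, vanishes at zero, and is within $\delta$ of $\max\{u,0\}$. Define
\[
\widetilde N_0=0,\qquad\widetilde N_{t+1}=p\bigl(\mathcal L(\widetilde N_t,\widetilde Z)\bigr),\qquad P(\widetilde Z)=\Gamma(\widetilde N_T,\widetilde Z).
\]
By induction, $\|N_t\|_\infty,\|\widetilde N_t\|_\infty\le2^{t+1}-2$, so all arguments have norm at most $R$.

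A $1$-Lipschitz scalar function is $1$-Lipschitz on Hermitian matrices in Hilbert--Schmidt norm. Also, $\mathcal L(N_t,Z)$ has rank at most $k\rank S$. Therefore
\[
\|\widetilde N_{t+1}-N_{t+1}\|_2\le\|\widetilde N_t-N_t\|_2+2\|\widetilde Z-Z\|_2+\delta\sqrt{k\rank S}.
\]
Put $\xi=\|\widetilde Z-Z\|_2+\delta\sqrt{\rank S}$. Then $\|\widetilde N_T-N_T\|_2\le2\sqrt k\,T\xi$ and $\|N_T\|_2\le2T\|Z\|_2$. Since $\Gamma$ is a quadratic form of norm $O(\mu k)$ in the pair $(N,Z)$,
\[
|P(\widetilde Z)-\Gamma(N_T,Z)|\le(k/\eta)^C\xi\bigl(\sqrt{\tr S}+\xi\bigr)\le\frac\eta2\tr S+(k/\eta)^{C'}\xi^2
\]
for a universal $C'$. Together with \eqref{eq:gd}, this proves the error bound.

The degree of $P$ is at most $2K^T$. If $w_t$ is the total weight of the blocks of $\widetilde N_t$, then $w_{t+1}\le C^K(2w_t+2k^2)^K$, and $P$ has weight at most $\mu(w_T+k^2)^2$. These estimates give the stated bounds on degree and weight.
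\end{proof}

\subsection{Separation of scales}

Let $h\ge2$ be an integer, $H=4^h$, and $s_j=H^{2-j}$. Define
\[
\varphi(u)=\cos\Bigl(\frac\pi2(2+\log_Hu)\Bigr)\quad\text{for }H^{-3}\le u\le H^{-1},
\]
and let $\varphi=0$ elsewhere. The functions $\varphi_j(\lambda)=\varphi(\lambda/s_j)$ satisfy $\sum_{j\ge0}\varphi_j^2=1$ on $(0,1]$. Each is $(1/h)$-Lipschitz as a function of $\log_2\lambda$.

\begin{lemma}\label{lem:scales}
Let $X\succeq0$ with $\tr X\le1$, and put $S=\tr_AX$ and $X_j=\varphi_j(S)X\varphi_j(S)$. Then
\[
G(X)-Ck^3/h\le\sum_{j\ge0}G(X_j)\le G(X).
\]
\end{lemma}

\begin{proof}
The upper bound is Proposition~\ref{prop:basic}(c). By part (b), the lower bound follows once we show $\|X-\sum_jX_j\|_1\le Ck^2/h$.

For $a\ge0$, let $P_a$ be the spectral projector of $S$ for $(2^{-a-1},2^{-a}]$, and let $w_a=\tr(P_aS)$. For $a\le b$, Proposition~\ref{prop:basic}(a) gives
\[
\|P_aXP_b\|_1\le k\rank(P_a)\cdot k2^{-(a+b)/2}\le2k^2w_a2^{-(b-a)/2}.
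\]
We have $X-\sum_jX_j=\sum_j\varphi_j(S)[\varphi_j(S),X]$. At most three indices $j$ have $P_a\varphi_j(S)\ne0$. For each of them, subtract the scalar $\varphi_j(2^{-a})$ from $\varphi_j(S)$ inside the commutator. The Lipschitz bound gives
\[
\Bigl\|P_a\Bigl(X-\sum_jX_j\Bigr)P_b\Bigr\|_1\le\frac{3(b-a+2)}h\|P_aXP_b\|_1.
\]
Sum over $a\le b$, add the adjoint blocks, and use $\sum_aw_a\le1$.
\end{proof}

\subsection{Construction and approximation error}

\begin{proof}[Approximation bound in Proposition~\ref{prop:multi}]
Take $\eta=\varepsilon/16$, $h=\lceil Ck^3/\varepsilon\rceil$ with $C$ large, $H=4^h$, and $\delta=H^{-2}$. Let $P$ be the polynomial of Lemma~\ref{lem:flat}. Let $L$ be the least integer with $H^L\ge hr$. Then $L+1\le C\log(2r)$, and $1/s_j\le r$ for $j\le L$. The bands $j>L$ involve only eigenvalues below $H^{-L}$, so
\begin{equation}\label{eq:tail}
\sum_{j>L}G(X_j)\le krH^{-L}\le k/h.
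\end{equation}

Let $\psi(u)=u^{-1/4}\varphi(u)^{1/2}$, with $\psi(0)=0$. Let $\chi$ equal zero on $[0,1/4]$, equal one on $[1/2,1]$, and be linear in between. The function
\[
(v,w)\mapsto\chi(v)\psi(w/v)/v
\]
on $[0,1]\times[0,2]$ has supremum and $\frac12$-H\"older constant $H^{O(1)}$. Hence a Bernstein polynomial $\pi(v,w)$ of degree $H^{O(1)}$ and weight $\exp(H^{O(1)})$ approximates it to within $\delta$. With $m_j=H^{j/2}$ and $S=\tr_AX$, define
\begin{gather*}
R_j=r_{m_j}(S/H^2),\qquad W_j=I-T_{m_j}(I-S/H^2),\\
\widetilde Z_j=\pi(R_j,W_j)\,\frac{R_jXR_j}{s_j}\,\pi(R_j,W_j),\qquad F_r(X)=\sum_{j=0}^Ls_jP(\widetilde Z_j).
\end{gather*}
This is a trace polynomial, real on Hermitian inputs.

Fix $j$ and an eigenvalue $\lambda$ of $S$. Put $u=\lambda/s_j=m_j^2\lambda/H^2$. The corresponding eigenvalues of $R_j$ and $W_j$ are $v$ and $uv$, where $v=r_{m_j}(\lambda/H^2)$. If $\psi(u)\ne0$, then $v\ge1-u\ge1/2$. Thus, in all cases,
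\[
|v\pi(v,uv)-\psi(u)|\le\delta v.
\]
Define $f(u)=u^{1/2}\psi(u)$, $\widetilde f(u)=u^{1/2}v\pi(v,uv)$, and $b(u)=\min\{u^{1/2},2u^{-1/2}\}$. Then
\[
|\widetilde f-f|\le\delta b,\qquad0\le f\le\min\{H^{-1/4},H^{3/4}b\}.
\]

Let $U_j=S/s_j$, and let $J$ be as in Proposition~\ref{prop:basic}(a). The matrix that Lemma~\ref{lem:flat} associates with $X_j/s_j$ is $Z_j=f(U_j)Jf(U_j)$, whereas $\widetilde Z_j=\widetilde f(U_j)J\widetilde f(U_j)$. Both have norm at most $4kH^{-1/2}\le1$. H\"older's inequality with exponents $4,\infty,4$ gives
\[
\|\widetilde Z_j-Z_j\|_2^2\le9k^3\delta^2H^{3/2}\tr\bigl(b(U_j)^4\bigr).
\]
Now $s_jb(u)^4=\lambda\min\{u,16u^{-3}\}$, and the sum of this quantity over $j$ is at most $C\lambda$. Each eigenvalue belongs to at most two bands, and in band $j$ it is at least $s_jH^{-3}$. Therefore
\[
\sum_js_j\|\widetilde Z_j-Z_j\|_2^2\le Ck^3\delta^2H^{3/2},\qquad\sum_js_j\rank(\tr_AX_j)\le2H^3.
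\]
Lemmas~\ref{lem:flat} and~\ref{lem:scales} and \eqref{eq:tail} now give
\[
|F_r(X)-G(X)|\le\eta+\frac{Ck^3}h+\frac{(k/\eta)^C}H\le\frac\varepsilon8.\qedhere
\]
\end{proof}

\subsection{Taylor coefficients and degree}

\begin{proof}[Coefficient and degree bounds in Proposition~\ref{prop:multi}]
For some integer $D'\le\exp((k/\varepsilon)^C)$, the expression $P(\widetilde Z_j)$ is a combination, of weight at most $e^{D'}$, of traces of words of length at most $D'$ in the letters
\[
R_j,\qquad W_j,\qquad s_j^{-1}R_jX_{bc}R_j.
\]
Each letter has degree at most $2m_j\le2H\sqrt r$ in $X$. This proves the degree bound.

Replace $X$ by $X+tE$, and write $R_j(t),W_j(t)$ for the perturbed filters. Say that a scalar power series \emph{majorizes} a matrix series if, for every $a$, its $a$th coefficient bounds a representation of the $a$th matrix coefficient. Let
\[
\mathsf c(t)=\cosh\sqrt{4kt/s_j}=\sum_{a\ge0}\frac{(4k/s_j)^a}{(2a)!}t^a.
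\]
Apply Lemma~\ref{lem:cheb}(b) and (c) at $S/H^2$. Use the facts that $\tr_AE$ is a sum of $k$ blocks, $m_j^2/H^2=1/s_j$, and $2a\le2^a$. It follows that $2\mathsf c$ majorizes each of
\[
R_j(t),\qquad W_j(t),\qquad R_j(t)U_j^{1/2},\qquad U_j^{1/2}R_j(t),
\]
where $U_j=S/s_j$ is unperturbed. The third kind of letter becomes
\[
\bigl(R_j(t)U_j^{1/2}\bigr)J_{bc}\bigl(U_j^{1/2}R_j(t)\bigr)+\frac t{s_j}R_j(t)E_{bc}R_j(t).
\]
It is majorized by $4\mathsf c^2(1+t/s_j)$, and hence by $4\mathsf c^3$. So every word is majorized by $4^{D'}\mathsf c^{3D'}$.

The function $\cosh^Ny$ is a convex combination of the functions $\cosh(iy)$ for integers $0\le i\le N$. Hence the $a$th coefficient of $\mathsf c^{3D'}$ is at most $(36kD'^2/s_j)^a/(2a)!$. For $a\ge1$ and $j\le L$, we have $s_j^{1-a}\le r^{a-1}$. Summing over the scales, the order-$a$ Taylor coefficient of $F_r$ has a representation bounded by
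\[
\frac{(L+1)(4e)^{D'}}r\cdot\frac{(36kD'^2r)^a}{(2a)!}.
\]
This is at most \eqref{eq:Ma} when the constant in $\Lambda$ is sufficiently large.
\end{proof}

\section{Proof of the label hashing bound}\label{app:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Every dual feasible point for $X^g$ is feasible for $X$, so $G(X^g)\ge G(X)$.

For the other direction, restrict to the support of $S=\sum_xX_x$, and put $\eta=k^{-1/4}$. Let $Y_0$ be dual optimal for $X$, and set
\[
Y=Y_0+\eta S,\qquad Z_x=Y^{-1/2}X_xY^{-1/2},\qquad\Sigma=\sum_xZ_x.
\]
Then $0\preceq Z_x\preceq I$ and $\Sigma\preceq\eta^{-1}I$.

Fix a hash value $a$, and let $\xi_x$ indicate the event $g(x)=a$. Put $Z=\sum_x\xi_xZ_x$ and $D_x=\sum_{y\ne x}\xi_yZ_y$. Since $(\eta I-D_x)Z_x(\eta I-D_x)\succeq0$,
\[
Z^2=\sum_x\xi_xZ_x^2+\frac12\sum_x\xi_x(Z_xD_x+D_xZ_x)\preceq bZ+W_a,
\]
where
\[
b=1+\frac\eta2,\qquad W_a=\frac1{2\eta}\sum_x\xi_xD_xZ_xD_x\succeq0.
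\]
As $Z^2-bZ\succeq b(Z-bI)$, we obtain $Z\preceq bI+W_a$. Thus $Y^{1/2}(bI+\sum_aW_a)Y^{1/2}$ is dual feasible for $X^g$.

The $\xi_x$ are independent with mean $1/k$, so
\[
\E[D_xZ_xD_x]\preceq\frac1{k^2}(\Sigma-Z_x)Z_x(\Sigma-Z_x)+\frac1k\sum_yZ_yZ_xZ_y.
\]
Summing the two terms over $x$, we have
\[
\sum_x(\Sigma-Z_x)Z_x(\Sigma-Z_x)\preceq2\Sigma^3+2\sum_xZ_x^3\preceq4\eta^{-3}I,\qquad\sum_yZ_y\Sigma Z_y\preceq\eta^{-2}I.
\]
Since $\xi_x$ is independent of $D_x$ and $1/k=\eta^4$,
\[
\E\sum_aW_a\preceq\frac{4\eta^5+\eta^2}{2\eta}I\preceq\frac{5\eta}2I.
\]
Using $G(X)\le1$, we conclude that $\E G(X^g)\le(1+3\eta)(G(X)+\eta)\le G(X)+7\eta$.
\end{proof}

\end{document}
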